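# The Exact Network-Independent Stability Limit of a Distributed Load Coordination Algorithm for Frequency Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—The constant-step Distributed Gradient Projection (DGP-C) algorithm lets flexible loads share a power imbalance that they estimate from grid frequency. Its stability in feedback with the grid was left open by Brooks, Trevizan, Barooah and Bretas. We find the exact worst-case stability limit for the single-frequency model, in which actuators, grid and estimator form a stable linear system with unit DC gain. The disutilities are smooth and convex, possibly not strictly, and the gradient gain satisfies a local bound. With $n$ agents and step size $\gamma$, the loop is globally asymptotically stable for all network sizes, fixed connected undirected graphs, disutilities and demand limits if and only if the total gain $\kappa=n\gamma$ satisfies $\kappa(1+2\tau)\le1$. Here $\tau$ is an explicit effective lag. The equilibria are the optimal allocations when those are interior. Strictly below the limit, we bound the $\ell_2$ gain from estimation errors to imbalance independently of the network. For interior optima, we also give an explicit sufficient step size for stable linear multi-machine grids with bounded communication delays.**

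## NOMENCLATURE

| | |
|---|---|
| DGP-C | Constant-step Distributed Gradient Projection |
| GAS | Globally asymptotically stable |
| $\kappa=n\gamma$ | Total gain of the $n$ agents |
| $\tau$ | Effective lag, in sampling periods |

## I. INTRODUCTION

Flexible loads can help rebalance a power grid within seconds of a contingency, because each load can infer the imbalance from its own frequency measurement. An operator who relies on them needs to know how fast they may safely react. The answer should not require the consumers' disutilities, demand limits or communication graph, which the operator may never see.

Zhao, Topcu and Low [3] posed load control as the minimization of total disutility and gave an algorithm for strictly convex costs. The Distributed Gradient Projection algorithm [2] also accepts costs with flat regions, which describe consumers who do not notice small changes. Related Laplacian-gradient dynamics, with penalties in place of a projection, appear in [4].

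Brooks, Trevizan, Barooah and Bretas [1] introduced the constant-step version, DGP-C. They showed that it concentrates near interior optima as the step size tends to zero, and they obtained a step-size bound for quadratic costs without demand limits. Both results assume an unbiased estimate of the current imbalance. Their simulations show that actuator lag and sampling period matter, and they list closed-loop stability as an open direction.

Closed-loop guarantees exist for other controllers. Primal-dual schemes are treated in [5], [6] through the passivity or dissipativity of the grid. Simpson-Porco [7] proves stability of distributed averaging integral control on general stable grids, for strongly convex costs and sufficiently low gain. Projected integral control also has a low-gain theory [8]. For a *single* integrator with a nonlinear actuator, explicit frequency-domain gain bounds are known [9], [10]. These results give sufficient conditions, and they do not cover a network of projected integrators coupled through merely convex costs.

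In this paper we determine the exact network-independent limit for DGP-C in the single-frequency linear model, under a local bound on the gradient gain (Theorem 1). If $\kappa(1+2\tau)\le1$, every admissible network is globally stable. For every larger $\kappa$, some admissible network with quadratic costs and an interior optimum is not. Saturation cannot be ignored in finding this limit, even when no demand limit is active at the optimum. With a perfect estimator, the limit is half the bound in [1]. With the nominal load dynamics of [1], it is about $1/32$ of the stability bound of the unsaturated loop.

A second contribution is robustness. Theorem 2 bounds the effect of arbitrary estimation errors by a gain that does not involve the graph, costs or limits. Theorem 3 gives an explicit, graph-dependent step size that ensures global convergence to interior optima on stable linear multi-machine grids, with unequal actuators and bounded message delays.

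Our main tool is a dissipation inequality, which builds on two known ideas. First, order-preserving conservative maps are $\ell_1$-nonexpansive [11]. This fact is used for flow networks in [12], [13], and an $\ell_1$ distance to the optimal set appears in [2]. Second, in the theory of conservation laws, Kružkov's entropies [14] can be integrated to give quadratic ones, and Audusse and Perthame [15] center such entropies at stationary solutions. We integrate the $\ell_1$ distance over the steady states of the load network. This shows that the network is counterclockwise, or negative imaginary, in a discrete-time form of the sense of [16], [17]. To our knowledge, this inequality and the resulting exact criterion are new.

Section II describes the closed loop, and Section III contains the results and proofs. Section IV gives examples, and Section V concludes.

## II. ALGORITHM DESCRIPTION

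### A. Problem Formulation

Each of $n\ge2$ agents chooses a demand change $x_i$ in a compact interval $\Omega_i=[\underline x_i,\overline x_i]$ and incurs a disutility $f_i(x_i)$. Write $\Omega=\prod_i\Omega_i$ and $f(x)=\sum_if_i(x_i)$. A constant disturbance $g$ leaves the imbalance $u=g-\mathbf 1^Tx$. Let $X^*$ be the solution set of

$$\min_{x\in\Omega} f(x)\quad\text{s.t.}\quad \mathbf 1^Tx=g. \tag{1}$$

The agents communicate over a fixed undirected graph with Laplacian $L$, neighbor sets $N_i$ and degrees $d_i$.

### B. Actuators, Grid and Estimator

Demand commands pass through the actuators, the grid and an estimator before returning as an estimate $\hat u$ of $u$. As in [2], [3], the grid has one frequency. We model the whole path by

$$\xi[k+1]=A\xi[k]+Bu[k],\qquad \hat u[k]=C\xi[k]+Du[k], \tag{2}$$

with transfer function $H(z)$. We assume throughout that all eigenvalues of $A$ lie in the open unit disk and that $H(1)=1$. No passivity is assumed. The analysis in [1] corresponds to $H=1$.

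Define the *effective lag* $\tau$ by

$$G(z)=\frac{1-H(z)}{z-1},\qquad \tau=\max_{|z|=1}\operatorname{Re}G(z). \tag{3}$$

If $S_k$ is the unit step response of $H$, then $G(z)=\sum_{k\ge0}(1-S_k)z^{-k-1}$. Thus $G$ has mean zero on the unit circle, and $\tau\ge0$. If the step response never exceeds 1, then $\tau=\|G\|_\infty=\sum_k(1-S_k)$, which is the mean lag of $H$.

### C. The DGP-C Algorithm

Let $c,\gamma>0$, $\alpha=c\gamma$ and $\kappa=n\gamma$. The update of [1] is

$$x[k+1]=P_\Omega\big[F(x[k])+s[k]\big],\qquad F(x)=x-\alpha L\nabla f(x), \tag{4}$$

$$s[k]=\gamma\big(\hat u[k]\mathbf 1+\epsilon[k]\big). \tag{5}$$

Here $P_\Omega$ is the projection onto $\Omega$, and $\epsilon[k]\in\mathbb R^n$ collects the agents' estimation errors.

A superscript $+$ denotes the next time step, and $(\cdot)_\pm$ denote positive and negative parts. The norm $\|\cdot\|$ is Euclidean. For a signal $y$, put $\|y\|_K^2=\sum_{k=0}^{K-1}\|y[k]\|^2$. Terms written $O(1)$ may depend on the system and its initial state, but not on $K$ or on the errors.

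## III. CLOSED-LOOP ANALYSIS OF THE DGP-C ALGORITHM

### A. The Exact Stability Limit

**Assumption 1.**

1. Each $f_i:\mathbb R\to\mathbb R$ is convex and has an $\ell_i$-Lipschitz derivative.
2. The communication graph is connected.
3. $c\gamma d_i\ell_i<1$ for every $i$.

**Assumption 2.** $X^*$ is nonempty and lies in the interior of $\Omega$.

Each agent can check item 3 locally, and it can be met for any $\gamma$ by reducing $c$. Assumption 2 is also made in [1]. Without it, the equilibria need not be optimal [2].

Let $\Phi_a(x)=P_\Omega[F(x)+a\mathbf 1]$. For $\epsilon=0$, the equilibria of (2), (4), (5) are the pairs with $x=\Phi_{\gamma u}(x)$ and $\xi=(I-A)^{-1}Bu$. Let $E$ be the set of their $x$-components. We call the loop GAS if its set of equilibria is Lyapunov stable and attracts every initial state.

**Theorem 1.** *Let $\epsilon=0$.*

*(a) If Assumption 1 holds and*

$$\kappa(1+2\tau)<1+\frac1n, \tag{6}$$

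*then the loop is GAS. If Assumption 2 also holds, then $E=X^*$, so $x[k]\to X^*$ and $u[k]\to0$.*

*(b) Fix any system (2), any $c>0$, and any $\kappa$ with $\kappa(1+2\tau)>1$. There is a network with $\gamma=\kappa/n$ and strictly convex quadratic costs that satisfies Assumptions 1 and 2 and is not GAS. If $z-1+\kappa H(z)$ has no zeros in $|z|\ge1$, then its optimum is locally exponentially stable, and yet $u[k]$ has no limit along some trajectory.*

*Consequently, the loop is GAS for all networks of total gain $\kappa$ that satisfy Assumption 1 if and only if $\kappa(1+2\tau)\le1$.*

The criterion has a simple reading. For $|z|=1$ and $z\ne1$, we have $\operatorname{Re}\frac1{1-z}=\frac12$, and so

$$\operatorname{Re}\frac{\kappa H(z)}{1-z}=\frac\kappa2\big(1+2\operatorname{Re}G(z)\big). \tag{7}$$

Hence $\kappa(1+2\tau)\le1$ exactly when $|\kappa H|\le|z-1+\kappa H|$ on the unit circle. In other words, the unsaturated aggregate loop must have no resonant peak.

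The next three subsections prove the theorem.

### B. A Dissipation Inequality for the Loads

Let Assumption 1 hold. For any $x,x'$ we have $\nabla f(x)-\nabla f(x')=Q(x-x')$ with $Q=\operatorname{diag}(q_i)$ and $q_i\in[0,\ell_i]$. The matrix $I-\alpha LQ$ is entrywise nonnegative and its columns sum to one. Therefore

$$\mathbf 1^TF(x)=\mathbf 1^Tx,\qquad \|(F(x)-F(x'))_\pm\|_1\le\|(x-x')_\pm\|_1. \tag{8}$$

In particular, $F$ and $\Phi_a$ are $\ell_1$-nonexpansive.

**Lemma 1.**

*(i) If $a<a'$, $x=\Phi_a(x)$ and $x'=\Phi_{a'}(x')$, then $x\le x'$ entrywise.*

*(ii) Every two-sided orbit $(x[k])_{k\in\mathbb Z}$ of $\Phi_a$ in $\Omega$ is constant. Hence, if $s[k]\to a\mathbf 1$ in (4) as $k\to\infty$ or as $k\to-\infty$, every corresponding limit point of $x[k]$ is fixed by $\Phi_a$.*

*(iii) $E$ is nonempty and compact, and all its points have the same imbalance $u^\circ$. Under Assumption 2, $E=X^*$ and $u^\circ=0$.*

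*Proof.* (i) If $(x-x')_+\ne0$, then

$$0<\|(x-x')_+\|_1\le\|(F(x)-F(x')-(a'-a)\mathbf 1)_+\|_1<\|(F(x)-F(x'))_+\|_1,$$

which contradicts (8).

(ii) Put $p=\nabla f(x)$, $J(x)=\frac\alpha2p^TLp-a\mathbf 1^Tp$ and $b=a\mathbf 1-\alpha Lp$. The increment $e=P_\Omega[x+b]-x$ satisfies $b_ie_i\ge e_i^2$. Write $p^+-p=Qe$. Since $y^TLy\le2\sum_id_iy_i^2$ for all $y$,

$$J(x^+)-J(x)=-b^TQe+\tfrac\alpha2(Qe)^TL(Qe)\le-\sum_i(1-\alpha d_iq_i)q_ie_i^2.$$

So $J$ decreases strictly unless $p^+=p$.

The limit points of a two-sided orbit as $k\to-\infty$ form a nonempty forward-invariant set on which $J$ is constant. Along a forward orbit in that set, $p$ is constant, and so is $b$. Each coordinate then either stays still or reaches a limit of $\Omega_i$ in finitely many steps and stays there. The set therefore contains a fixed point $\tilde x$. The distance $\|x[k]-\tilde x\|_1$ is nonincreasing in $k$ and tends to zero along a sequence $k\to-\infty$. Hence it vanishes identically.

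For the second statement, a diagonal argument places each limit point on a two-sided orbit of $\Phi_a$.

(iii) The set $E$ is closed, and it is nonempty by Brouwer's theorem. If $x,x'\in E$ had imbalances $u<u'$, then (i) would give $x\le x'$ and thus $u\ge u'$.

Under Assumption 2, any $x^*\in X^*$ satisfies $\nabla f(x^*)=\lambda\mathbf 1$ for some $\lambda$. So $x^*\in E$ and $u^\circ=0$. Conversely, let $x\in E$ and $p=\nabla f(x)$. From $x=P_\Omega[x-\alpha Lp]$ we get $(Lp)_i(x_i-x_i^*)\le0$, and therefore $(Lp)_i(p_i-\lambda)\le0$. Summing gives $p^TLp\le0$, so all gradients are equal. Since $\mathbf 1^Tx=g$, the point $x$ is optimal. ∎

For each $a\in\mathbb R$, choose a fixed point $x^a$ of $\Phi_a$, using Brouwer's theorem. By Lemma 1(i), $a\mapsto x^a$ is monotone and hence measurable. For large $R_0$, the point $x^a$ is the upper corner of $\Omega$ when $a\ge R_0$ and the lower corner when $a\le-R_0$. Define

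$$V(x)=\frac12\int_{-R_0}^{R_0}\|x-x^a\|_1\,da. \tag{9}$$

This function is continuous on $\Omega$. The $\ell_1$ distances from $x$ to the two corners have a constant sum. Differences of $V$ are therefore unchanged if $R_0$ is replaced by any larger $R$.

**Lemma 2.** *Let $x\in\Omega$, $s\in\mathbb R^n$ and $x^+=P_\Omega[F(x)+s]$. Put $\Delta=\mathbf 1^T(x^+-x)$ and $\bar s=\mathbf 1^Ts/n$. There is a number $\Psi\ge0$ such that*

$$V(x^+)-V(x)+\Psi\le\bar s\Delta-\frac{\Delta^2}{2n}+\frac12\|s-\bar s\mathbf 1\|^2, \tag{10}$$

*and the following hold.*

*(i) If $s=\bar s\mathbf 1$, then $\Psi\ge\Delta^2/(2n^2)$.*

*(ii) Let $m\ge0$. If the numbers $u-u^\circ$ and $s_i-\gamma u^\circ$, $i=1,\dots,n$, are all at least $m$, or all at most $-m$, then $\Psi\ge m^2/2$.*

*Proof.* Let $y=F(x)+s$ and $y^a=F(x^a)+a\mathbf 1$. By (8), the clipped part $y-x^+$ has mean $r=\bar s-\Delta/n$, and $y^a-x^a$ has mean $a$. Both $P_\Omega$ and $I-P_\Omega$ act coordinatewise and are nondecreasing. Thus

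$$\begin{aligned}\|y-y^a\|_1&=\|x^+-x^a\|_1+\|(y-x^+)-(y^a-x^a)\|_1\\&\ge\|x^+-x^a\|_1+n|r-a|.\end{aligned}$$

Put $v=F(x)-F(x^a)$, so that $y-y^a=v+(s-a\mathbf 1)$. Define

$$\psi(a)=\tfrac12\big(\|v\|_1+\|s-a\mathbf 1\|_1-\|y-y^a\|_1\big)=\sum_{i:\ v_i(s_i-a)<0}\min\{|v_i|,|s_i-a|\}.$$

Since $\|v\|_1\le\|x-x^a\|_1$,

$$\|x^+-x^a\|_1-\|x-x^a\|_1+2\psi(a)\le\|s-a\mathbf 1\|_1-n|r-a|.$$

Integrate over $[-R,R]$, using $\int_{-R}^R|t-a|\,da=R^2+t^2$ for $|t|\le R$. The terms in $R^2$ cancel. Letting $R\to\infty$ and setting $\Psi=\int_{\mathbb R}\psi$, we obtain

$$V(x^+)-V(x)+\Psi\le\tfrac12\big(\|s\|^2-nr^2\big).$$

Substituting $r=\bar s-\Delta/n$ gives (10).

(i) Suppose $\Delta>0$; the other case is symmetric. For $a\in(r,\bar s)$, the vector $(y-x^+)-(y^a-x^a)$ has negative mean. Hence $y_i<y_i^a$ for some $i$, which means $v_i<-(\bar s-a)$. So $\psi(a)\ge\bar s-a$, and $\Psi\ge(\bar s-r)^2/2=\Delta^2/(2n^2)$.

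(ii) Consider the first alternative; the second is symmetric. Take $x^\circ\in E$ and $a\in(\gamma u^\circ,\gamma u^\circ+m)$. Lemma 1(i) gives $x^a\ge x^\circ$, so

$$\mathbf 1^Tv\le\mathbf 1^T(x-x^\circ)=u^\circ-u\le-m.$$

Thus $\|v_-\|_1\ge m$. Every $s_i-a$ is at least $t=\gamma u^\circ+m-a\in(0,m)$. It follows that $\psi(a)\ge\sum_i\min\{(v_i)_-,t\}\ge t$. Integrating over $a$ gives the claim. ∎

### C. Stability Below the Limit

Put $\eta=\hat u-u$ and $\zeta=\xi-(I-A)^{-1}Bu$. Since $u^+=u-\Delta$ and $H(1)=1$,

$$\zeta^+=A\zeta+(I-A)^{-1}B\Delta,\qquad\eta=C\zeta. \tag{11}$$

The transfer function from $\Delta$ to $\eta$ is $G$. The free response of (11) is summable, and $\Delta$ is bounded because $\Omega$ is. Applying Parseval's identity to $\Delta$ truncated at $K$, and using causality, gives

$$\sum_{k<K}\eta\Delta\le\tau\|\Delta\|_K^2+O(1),\qquad\|\eta\|_K\le\|G\|_\infty\|\Delta\|_K+O(1). \tag{12}$$

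Let $W=V(x)+\gamma u^2/2$ and $\bar\epsilon=\mathbf 1^T\epsilon/n$. Inserting $\bar s=\gamma(u+\eta+\bar\epsilon)$ in (10) gives

$$W^+-W+\Psi\le-\frac{1-\kappa}{2n}\Delta^2+\gamma\eta\Delta+\gamma\bar\epsilon\Delta+\frac{\gamma^2}2\|\epsilon-\bar\epsilon\mathbf 1\|^2. \tag{13}$$

Define the margin $\mu=1-\kappa(1+2\tau)$. Since $W$ is bounded, summing (13) and using (12) yields

$$\sum_{k<K}\Psi+\frac\mu{2n}\|\Delta\|_K^2\le\sum_{k<K}\Big(\gamma\bar\epsilon\Delta+\frac{\gamma^2}2\|\epsilon-\bar\epsilon\mathbf 1\|^2\Big)+O(1). \tag{14}$$

Under (6) we have $\gamma<1$, because $n\ge2$. Also $s_i-\gamma u^\circ=\gamma(u-u^\circ+\eta+\epsilon_i)$. So Lemma 2(ii) applies with $m=\gamma(|u-u^\circ|-|\eta|-\|\epsilon\|)_+$, and

$$|u-u^\circ|\le\frac{\sqrt{2\Psi}}\gamma+|\eta|+\|\epsilon\|. \tag{15}$$

*Proof of Theorem 1(a).* We first show that every bounded two-sided trajectory of the loop is an equilibrium.

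Along such a trajectory, (14) holds on every time window with the same $O(1)$ term. By Lemma 2(i), its left side is at least $(\mu+1/n)\sum\Delta^2/(2n)$, and $\mu+1/n>0$ by (6). Hence $\Delta\in\ell_2(\mathbb Z)$, and then $\sum_{\mathbb Z}\Psi<\infty$. A bounded two-sided solution of (11) has no free response, so $\eta=G\Delta\in\ell_2(\mathbb Z)$. By (15), $u\to u^\circ$ and $s\to\gamma u^\circ\mathbf 1$ as $k\to\pm\infty$. Lemma 1(ii) now shows that all limit points of $x[k]$, in both directions, lie in $E$.

The function $W$ is constant on $E$. Indeed, for $x\in E$ and $a\ne\gamma u^\circ$, Lemma 1(i) gives

$$\|x-x^a\|_1=|\mathbf 1^T(x-x^a)|=|g-u^\circ-\mathbf 1^Tx^a|.$$

So $W$ has the same limit at both ends of the trajectory. Summing (13) over $\mathbb Z$, and using Parseval's identity and Lemma 2(i), gives $(\mu+1/n)\sum_{\mathbb Z}\Delta^2\le0$. Therefore $\Delta\equiv0$, $\zeta\equiv0$ and $u\equiv u^\circ$. The sequence $x[k]$ is then a two-sided orbit of $\Phi_{\gamma u^\circ}$, and it is constant by Lemma 1(ii).

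Now take any bounded set of initial states. Its trajectories are uniformly bounded, since $\Omega$ is compact and $A$ is stable. Suppose some of them were at least a fixed distance from the equilibria at times $k_j\to\infty$. Shifting by $k_j$ and taking a diagonal subsequence would give a bounded two-sided trajectory that is not an equilibrium. This is impossible, so attraction is uniform on bounded sets. Continuity over the remaining finite time interval gives Lyapunov stability. The last assertion of (a) is Lemma 1(iii). ∎

### D. Oscillation Above the Limit

We build a network that holds each demand increment for about $N$ steps and then loses it at saturated agents. This creates a long delay although every message arrives on time.

*Proof of Theorem 1(b).*

**Step 1: an unstable linear loop.** By (7) and continuity, there is a root of unity $z_0\ne1$ with

$$\operatorname{Re}\frac{\kappa H(z_0)}{1-z_0}>\frac12\quad\text{and}\quad z_0-1+\kappa H(z_0)\ne0.$$

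Then $T(z)=1+(z-1)/(\kappa H(z))$ is analytic near $z_0$, and $0<|T(z_0)|<1$. Let $N\to\infty$ through multiples of the order of $z_0$. The functions $t\mapsto e^{-t}-T(z_0e^{t/N})$ converge locally uniformly to $e^{-t}-T(z_0)$, which has a zero with $\operatorname{Re}t>0$. By Hurwitz's theorem, we can fix $N\ge2$ such that $z^{-N}=T(z)$ has a solution with $|z|>1$. That solution is a zero of $1+\mathcal K$, where

$$\mathcal K(z)=\kappa H(z)(z^{-1}+\dots+z^{-N}).$$

The function $\mathcal K$ is real at only finitely many points of the unit circle. Otherwise the rational function $\mathcal K(z)-\mathcal K(1/z)$ would vanish identically. Then $\mathcal K$ would have no poles and be constant, whereas $\mathcal K(\infty)=0\ne\mathcal K(1)$.

So $1+\beta\mathcal K$ vanishes somewhere on the circle for only finitely many real $\beta$. Fix a large integer $b$ such that, for $\beta=b/(b+1)$, the function $1+\beta\mathcal K$ has a zero outside the circle and none on it.

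**Step 2: the network.** For a large integer $M$, form $N+1$ layers of sizes

$$n_1=bM^{2N+1},\qquad n_j=M^{N+j}\quad(2\le j\le N+1).$$

Join each agent of layer 1 to one agent of layer 2, so that each agent of layer 2 receives $bM^{N-1}$ such edges. For $2\le j\le N$, join every agent of layer $j$ to every agent of layer $j+1$. Put $\rho=1-1/M$, $\gamma=\kappa/n$, $g=0$ and

$$f_i(x_i)=\frac{\rho x_i^2}{2\alpha d_i}. \tag{16}$$

Then $\alpha d_i\ell_i=\rho<1$. Give the last layer the limits $[-1,1]$, and leave the other layers unconstrained for now.

The states in which $x_i$ is constant on each layer form a connected invariant set, and we work within it. Let $X_j$ be the total demand of layer $j$, with $X_0=0$. For an agent in layer $j$, let $\theta_j$ be the fraction of its neighbors that lie in layer $j-1$, with $\theta_0=\theta_1=0$. For $1\le j\le N$,

$$X_j^+=(1-\rho)X_j+\rho(1-\theta_{j-1})X_{j-1}+\rho\theta_{j+1}X_{j+1}+\frac{n_j}n\kappa\hat u.$$

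Thus $Z=(X_1,\dots,X_N,\xi)$ obeys

$$Z^+=\mathcal A_MZ+\mathcal B_MX_{N+1},\qquad|X_{N+1}|\le n_{N+1}. \tag{17}$$

We have $\theta_2=b/(b+M^4)$ and $\theta_j=1/(1+M^2)$ for $3\le j\le N$. As $M\to\infty$, also $n_1/n\to\beta$ and $n_j/n\to0$ for $2\le j\le N$. So $\mathcal A_M$ tends to the matrix of the loop formed by (2) and

$$X_1^+=\beta\kappa\hat u,\qquad X_j^+=X_{j-1}\ \ (2\le j\le N),\qquad u=-\sum_{j\le N}X_j.$$

Its characteristic polynomial is $z^N\det(zI-A)\,(1+\beta\mathcal K(z))$. By Step 1, we can fix $M$ so that $\mathcal A_M$ has an eigenvalue outside the unit circle and none on it.

**Step 3: local behavior.** The loop is linear near the origin. On the invariant subspace $\{\mathbf 1^Tx=0,\ \xi=0\}$, it acts by the primitive column-stochastic matrix $I-\alpha LQ$ and is exponentially stable. The remaining dynamics are (2) and $u^+=u-\kappa\hat u$.

If $z-1+\kappa H(z)$ has a zero in $|z|\ge1$, the origin is therefore not asymptotically stable. Giving all agents the limits $[-1,1]$ then finishes the proof. Otherwise the origin is locally exponentially stable, and we continue.

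**Step 4: a bounded trajectory that does not converge.** Split $Z$ into its stable and unstable components $Z_s$ and $Z_u$ for $\mathcal A_M$. By (17), $Z_s$ is bounded along every trajectory. In a suitable norm,

$$|Z_u^+|\ge\sigma|Z_u|-C_0$$

for constants $\sigma>1$ and $C_0$. A trajectory is thus unbounded exactly when $|Z_u|>C_0/(\sigma-1)$ at some time. So the initial states of unbounded trajectories form a nonempty open set.

The basin of the origin is also nonempty and open, and the two sets are disjoint. By connectedness, some initial state belongs to neither. Its trajectory is bounded and does not tend to the origin.

Give the first $N$ layers symmetric limits wide enough to contain this trajectory. It remains a trajectory, and Assumptions 1 and 2 hold with $X^*=\{0\}$. If $u[k]$ converged along it, $\hat u[k]$ would have the same limit. Lemma 1(ii) would then put every limit point of $x[k]$ in $E=\{0\}$, and the trajectory would tend to the origin. Hence $u[k]$ has no limit. ∎

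This is a worst-case statement. The networks above are large and have $c\gamma d_i\ell_i$ close to 1. A particular network may tolerate a higher gain.

### E. Effect of Estimation Errors

The next result requires no statistical assumption, so it covers biased and correlated errors.

**Theorem 2.** *Let Assumption 1 hold, and let $\mu=1-\kappa(1+2\tau)>0$. For every error sequence,*

$$\|u-u^\circ\|_K\le\Gamma\|\epsilon\|_K+O(1),\qquad\Gamma=1+\sqrt{\frac2\mu}+\frac{2\kappa\|G\|_\infty}{\mu\sqrt n}.$$

*Proof.* In (14), use $\gamma\bar\epsilon\Delta\le\mu\Delta^2/(4n)+\gamma^2n\bar\epsilon^2/\mu$. Since $\mu\le1$ and $\|\epsilon\|^2=n\bar\epsilon^2+\|\epsilon-\bar\epsilon\mathbf 1\|^2$,

$$\sum_{k<K}\Psi+\frac\mu{4n}\|\Delta\|_K^2\le\frac{\gamma^2}\mu\|\epsilon\|_K^2+O(1).$$

Together with (12), this gives

$$\frac{\|\sqrt{2\Psi}\|_K}\gamma\le\sqrt{\frac2\mu}\,\|\epsilon\|_K+O(1),\qquad\|\eta\|_K\le\frac{2\kappa\|G\|_\infty}{\mu\sqrt n}\|\epsilon\|_K+O(1). \tag{18}$$

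Now apply (15). ∎

For example, if $H$ does not overshoot and $\kappa$ is at most half the limit, then $\Gamma<4$ for every admissible network. The bound is in terms of the Euclidean norm of the whole error vector, so it does not capture the averaging of independent errors.

### F. Effect of Time Delay and Model Mismatch

We now drop the single-frequency assumption. Let $g=\sum_jg_j$ with each $g_j$ constant, and let agent $i$ use its own estimate

$$\hat u_i=\sum_jH_{ij}(z)\,(g_j-x_j)+w_i. \tag{19}$$

Here $w$ is noise, and each $H_{ij}$ is proper, rational and stable, with $H_{ij}(1)=1$. This covers stable linearized multi-machine grids with unequal actuators, provided the common steady-state frequency deviation is proportional to the total imbalance. Gradients received from neighbors may be delayed by arbitrary time-varying amounts of at most $h$ steps.

Let $d=\max_id_i$ and $\ell=\max_i\ell_i$, and let $\delta$ be the diameter of the graph. Choose any reference system (2), which determines $G$, $\mu$ and $\Gamma$. With $G_{ij}=(1-H_{ij})/(z-1)$, define

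$$\nu=\big\|[G_{ij}-G]_{i,j}\big\|_\infty+c\ell dh,\qquad\Lambda=8\kappa\Gamma\sqrt{d\,(\delta+c\ell/n^2)},$$

where the norm is the $H_\infty$ norm of the transfer matrix.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose $\mu>0$, $c\gamma d\ell\le1/4$ and $\nu\Lambda<1$. Then DGP-C with estimates (19) and delayed messages satisfies*

$$\|u\|_K\le\frac\Gamma{1-\nu\Lambda}\|w\|_K+O(1).$$

*If $w$ is square summable, then $x[k]\to X^*$ from every initial state.*

*Proof.* Write the update as (4), (5), with $\epsilon$ absorbing $\hat u_i-\hat u$ and the gradient errors caused by delay. Let $e=x^+-x$. Applying (11) to each $H_{ij}$ shows that

$$\hat u_i-\hat u=\sum_j(G_{ij}-G)e_j+w_i,$$

up to an exponentially decaying term. For $k\ge h$, the delay contributes at most $c\ell\sum_{j\in N_i}\sum_{t=1}^h|e_j[k-t]|$ to $|\epsilon_i[k]|$. The adjacency matrix has norm at most $d$, so

$$\|\epsilon\|_K\le\nu\|e\|_K+\|w\|_K+O(1). \tag{20}$$

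It remains to bound $e$ in terms of $\epsilon$. Take $x^*\in X^*$, with $\nabla f(x^*)=\lambda\mathbf 1$, and put

$$U(x)=\alpha\big(f(x)-\lambda\mathbf 1^Tx\big),\qquad\phi=\nabla U(x),\qquad\mathcal D=\phi^TL\phi.$$

Then $x^+=P_\Omega[x+s-L\phi]$ and $\|L\phi\|^2\le2d\mathcal D$. Each summand of $U$ is convex and is minimized at $x_i^*\in\Omega_i$, so projection does not increase $U$. Using $\alpha d\ell\le1/4$,

$$\begin{aligned}U^+-U&\le\phi^T(s-L\phi)+\tfrac{\alpha\ell}2\|s-L\phi\|^2\\&\le-\tfrac12\mathcal D+\phi^Ts+\tfrac14\|s\|^2.\end{aligned} \tag{21}$$

Because $\mathbf 1^T(x-x^*)=-u$, some $\phi_i$ is at most $\alpha\ell|u|/n$, and some $\phi_j$ is at least $-\alpha\ell|u|/n$. The Cauchy–Schwarz inequality along a shortest path gives $\max_i\phi_i-\min_i\phi_i\le\sqrt{\delta\mathcal D}$. Therefore

$$\phi^Ts\le\sqrt n\,\|s\|\Big(\sqrt{\delta\mathcal D}+\frac{\alpha\ell|u|}n\Big)\le\frac{\mathcal D}4+n\delta\|s\|^2+\frac{\alpha\ell}{\sqrt n}|u|\,\|s\|. \tag{22}$$

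By Theorem 2, (18) and (5), there is $Y=\Gamma\|\epsilon\|_K+O(1)$ with $\|u\|_K\le Y$ and $\|s\|_K\le2\gamma\sqrt n\,Y$. Summing (21) and using (22) gives

$$\begin{aligned}\sum_{k<K}\mathcal D&\le5n\delta\|s\|_K^2+\frac{4\alpha\ell}{\sqrt n}\|u\|_K\|s\|_K+O(1)\\&\le20\kappa^2(\delta+c\ell/n^2)Y^2+O(1).\end{aligned} \tag{23}$$

Now $\|e\|\le\sqrt{2d\mathcal D}+\|s\|$, while $2\gamma\sqrt n\le\sqrt2\,\kappa$ and $\sqrt{40}+\sqrt2<8$. Hence $\|e\|_K\le\Lambda\|\epsilon\|_K+O(1)$. With (20), this gives

$$(1-\nu\Lambda)\|\epsilon\|_K\le\|w\|_K+O(1),$$

and Theorem 2 yields the bound on $u$.

If $w\in\ell_2$, then $u\to0$, and $\mathcal D\to0$ by (23). Every limit point of $x[k]$ is then balanced and has equal gradients, so it lies in $X^*$. ∎

With the reference $H=1$ and $\kappa\le1/2$, we have $\Gamma\le3$, and $\nu$ does not depend on $\gamma$. Theorem 3 thus gives a nonempty, explicit range of constant step sizes for every model (19) and every delay bound. We do not claim that this range is sharp.

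### G. Optima on the Boundary

The limit in Theorem 1 does not involve the costs. Assumption 2 can therefore be enforced by steepening them, without reducing $\gamma$.

Suppose (1) remains feasible when each $\Omega_i$ is replaced by $\Omega_i^\theta=[\underline x_i+\theta,\overline x_i-\theta]$ for some $\theta>0$. Let $\bar p>0$ bound every $|f_i'|$ on $\Omega_i$, and let agent $i$ use

$$\tilde f_i(x_i)=f_i(x_i)+\frac{3\bar p}{2\theta}\operatorname{dist}(x_i,\Omega_i^\theta)^2.$$

If a balanced point has $x_i=\overline x_i$, then $x_j<\overline x_j-\theta$ for some $j$. At that point $\tilde f_i'\ge2\bar p>\bar p\ge\tilde f_j'$, so moving demand from $i$ to $j$ lowers the cost. Lower limits are handled in the same way. The modified problem thus satisfies Assumption 2.

Reduce $c$ until Assumption 1 holds for the modified costs. Under (6), Theorem 1(a) then gives $u\to0$ in the error-free single-frequency loop. Since $f\le\tilde f$, with equality on $\prod_i\Omega_i^\theta$, the limiting disutility is at most the optimal value for the tightened limits.

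## IV. NUMERICAL EXAMPLES

The following values come from closed-form calculations.

### A. Perfect Estimator

Let $H=1$, so that $\tau=0$. Under Assumption 1, the bound of [1, Proposition 1] for unconstrained loads reduces to $\kappa<2$.

Consider a star with $n\ge3$ agents, $g=0$ and $1+\frac1{n-1}<\kappa<2$. Then $\kappa'=(n-1)\gamma>1$. Use the costs (16) with $2-\kappa'<\rho<1$. Give the hub the limits $[-1,1]$ and the leaves wide limits. The total leaf demand $X$ and the hub demand $y$ obey

$$X^+=(1-\rho)X+\rho y-\kappa'(X+y),$$

$$y^+=P_{[-1,1]}\big[(1-\rho)y+\rho X-\gamma(X+y)\big].$$

Let $t=2(1-\rho)/(\kappa'+\rho-2)>0$. From $(X,y)=(1+t,-1)$ we obtain $X^+=-(1+t)$ and $y^+=P_{[-1,1]}[1+(2-\kappa)t]=1$. By symmetry this is a two-cycle, on which the imbalance alternates between $-t$ and $t$.

Take $n=19$, the number of aggregators in [1]. Theorem 1(a) guarantees global stability for $\kappa<20/19\approx1.053$. For every $\kappa$ strictly between $19/18\approx1.056$ and $2$, a star has a permanent oscillation. Thus (6) is nearly exact for $H=1$ even at this network size.

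### B. Speed of Actuation

Let the estimator be perfect, and model the loads by $H(z)=(1-a)/(z-a)$ with $0<a<1$. Then $G(z)=1/(z-a)$ and $\tau=1/(1-a)$. The unsaturated aggregate loop has the characteristic polynomial $(z-1)(z-a)+\kappa(1-a)$. It is stable for all $0<\kappa<1$, however slow the loads are. The limit in Theorem 1 is instead

$$\kappa\le\frac{1-a}{3-a}.$$

The nominal cutoff of $0.32$ Hz and sampling period of $2/60$ s in [1] give $a\approx0.935$, $\tau\approx15.4$ and a limit of about $0.031$. This does not conflict with the stable simulations in [1], which concern particular networks.

More generally, suppose $H$ does not overshoot, its mean lag is $T_{\rm lag}$ seconds, and the sampling period is $T_s$. The criterion then reads

$$\frac{T_s}{\kappa}\ge T_s+2T_{\rm lag}.$$

The nominal response time of the loads must be at least one sampling period plus twice the total lag.

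## V. CONCLUSION

In the single-frequency linear model and under Assumption 1, DGP-C is globally stable for every network exactly when $n\gamma(1+2\tau)\le1$. An operator can therefore set the step size from the number of agents and the response of the feedback path. Private disutilities and the graph constrain only the gradient gain $c$. The dissipation inequality behind this result also gives a network-independent error gain and an explicit sufficient condition for multi-machine grids with delayed messages.

We have not determined the exact limit for a prescribed graph, for switching graphs, or for the multi-machine model. Nonlinear power flow and line limits also remain outside the analysis.
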